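# APPROXIMATION OF POSITIVELY CURVED CONVEX BODIES BY COMBINATIONS OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

Let $K$ be a convex body in $\mathbb R^n$, with $n$ fixed, whose boundary has positive curvature and is of class $C^s$, $s\ge2$. We show that $K$ lies within $\varepsilon$ of an intersection of Minkowski sums using $O(\varepsilon^{-(n-1)/s})$ ellipsoids in all. If the boundary is also analytic, $O(\log^{n-1}(1/\varepsilon))$ ellipsoids suffice. If auxiliary variables are allowed, $O(\varepsilon^{-(n-1)/(2s)})$ three-dimensional second-order cones suffice. All three exponents are best possible in the worst case. As an application we determine, up to logarithmic factors, the worst-case size of a linear extended formulation approximating a positively curved $C^s$ body.

## 1. INTRODUCTION

A vector $a\in\mathbb R^n$ and a symmetric positive semidefinite matrix $A$ determine an ellipsoid $E(a;A)$, namely the compact convex set with support function

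$$u\mapsto\langle a,u\rangle+\langle u,Au\rangle^{1/2}.$$

Flat ellipsoids, such as segments and planar ellipses, are allowed. A *combination of $N$ ellipsoids* is a set obtained from $N$ of them, counted with repetition, by Minkowski sums, intersections, convex hulls and inverse sums, nested in any manner. The inverse sum of $X_1$ and $X_2$ is the union of the sets $\alpha X_1\cap(1-\alpha)X_2$, $0\le\alpha\le1$.

Seeger [15] expressed each of these four operations on centered ellipsoids through an infinite family of ellipsoids, and deduced inner and outer bounds for certain polytopes. One of his motivations was the programme of Kurzhanski and Vályi (see [9]), in which the convex sets of control theory are represented by ellipsoids to any desired accuracy. The cost of such a representation is the number of ellipsoids needed to come within Hausdorff distance $\varepsilon$ of a given body.

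For polytopes the corresponding cost is classical. By Dudley's theorem [5], $O(\varepsilon^{-(n-1)/2})$ facets always suffice. This order is necessary for every positively curved $C^2$ body, however smooth it may be [7]. Some special sets are much cheaper once projections are allowed. Ben-Tal and Nemirovski [2] approximated an ellipsoid using $O(\log(1/\varepsilon))$ linear inequalities. Scheiderer [13] gave exact second-order cone representations of semialgebraic bodies with Nash smooth, positively curved boundary. Kwan, Sauermann and Zhao [10], following Shitov [16], showed that the convex hull of $N$ random points on a sphere is, with high probability, a projection of a polytope with $O(\sqrt N)$ facets. For a density theorem involving families of ellipsoids, see [1].

This note determines the cost for positively curved bodies of each degree of smoothness. Unlike polytopes, combinations of ellipsoids benefit from every additional derivative.

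Some definitions are needed first. Throughout, $n\ge2$, $0<\varepsilon\le1/2$, and

$$d:=n-1,\qquad \ell:=\log(1/\varepsilon).$$

We write $\mathbb B$ for the unit ball of $\mathbb R^n$, $D$ for the unit disc of $\mathbb R^2$, $e_1=(1,0)\in D$, and $h_X$ for the support function of $X$. Let $\mathbb L=\{(\tau,z)\in\mathbb R\times\mathbb R^2:|z|\le\tau\}$. A *conic representation* of $X\subset\mathbb R^n$ is a formula

$$X=\{a+Az:\ z\in\mathbb L^N,\ Bz=b\}.\tag{1.1}$$

Its *size* is $N$. Its *weight* is $N$ plus the number of nonzero entries of the matrices $A$ and $B$. A linear inequality costs one cone and a free variable costs two.

A combination of $N$ ellipsoids has a representation of weight $O(N)$. To see this, attach to each intermediate set $X$ the cone $\{(x,\tau):\tau\ge0,\ x\in\tau X\}$. For an ellipsoid this cone is described by $O(n)$ copies of $\mathbb L$. Each of the four operations either adds or identifies the $x$-components, and either adds or identifies the $\tau$-components.

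Our main results are summarised below. They concern positively curved bodies, and hold up to factors independent of $\varepsilon$.

| Cost | Boundary | Upper bound | Worst-case lower bound |
|---|---|---|---|
| ellipsoids in a combination | $C^s$ | $\varepsilon^{-d/s}$ | $\varepsilon^{-d/s}\ell^{-1}$ |
| ellipsoids in a combination | analytic | $\ell^{d}$ | $\ell^{d}$ |
| size of a conic representation | $C^s$ | $\varepsilon^{-d/(2s)}$ | $\varepsilon^{-d/(2s)}\ell^{-1/2}$ |
| linear inequalities, with projection | $C^s$ | $\varepsilon^{-d/(2s)}\ell$ | $\varepsilon^{-d/(2s)}\ell^{-1/2}$ |

To make the hypotheses precise, let $K$ be a convex body and $h=h_K$. For a unit vector $v$ and orthonormal coordinates $y\in\mathbb R^d$ on $v^\perp$, put $f_v(y)=h(v+y)$. The eigenvalues of $f_v''(0)$ are the principal radii of curvature. Fix $M\ge1$ and a real $s\ge2$. We define two classes of bodies. In both, all radii of curvature are at least $1/M$, and the stated condition holds for every $v$ and every choice of coordinates.

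- $\mathcal K^s(M)$: the Hölder $C^s$ norm of $f_v$ on the unit ball is at most $M$.
- $\mathcal K^\omega(M)$: $f_v(y)=\sum f_\alpha y^\alpha$ for $|y|<1/M$, with $|f_\alpha|\le M^{|\alpha|+1}$.

Every body with positively curved $C^s$ or analytic boundary belongs to the corresponding class for some $M$ (compare [14, Section 2.5]). The letters $C,c,C_1,\dots$ denote positive constants depending only on $n,s,M$.

For $K$ in either class, $K\subset M\mathbb B$, and the functions $h-|\cdot|/M$ and $C|\cdot|-h$ are convex. Write $x_v=\nabla h(v)$. For unit vectors $u,v$, convexity gives

$$\frac{|u-v|^2}{2M}\le h(u)-\langle u,x_v\rangle\le C|u-v|^2,\tag{1.2}$$

$$h(u)+h(v)-h(u+v)\ge\frac{2-|u+v|}{M}\ge\frac{|u-v|^2}{4M}.\tag{1.3}$$

The next two lemmas show that finite sums of ellipses can osculate $K$ to any order. The difficulty is that support functions may only be added with positive coefficients. A related qualitative fact is Weil's observation [19] that a body can agree locally with zonoids without being one.

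**LEMMA 1.1.** *For $-1\le\theta\le1$ put $\varphi_\theta(t)=(1-2\theta t+t^2)^{1/2}-1+\theta t$. For each integer $l\ge2$ there is a polynomial $w_l$, with $|w_l|\le l^3/2$ on $[-1,1]$, such that*

$$t^l=\int_{-1}^1w_l(\theta)\varphi_\theta(t)\,d\theta\qquad\text{for }|t|<1.$$

*Moreover, $w_2=3/2$.*

PROOF: Let $P_k$ be the Legendre polynomials. Multiply their generating function $(1-2\theta t+t^2)^{-1/2}=\sum P_k(\theta)t^k$ by $1-2\theta t+t^2$, and use $(2k+1)\theta P_k=(k+1)P_{k+1}+kP_{k-1}$. The result is

$$(1-2\theta t+t^2)^{1/2}=\sum_{k\ge0}P_k(\theta)\Big(\frac{t^{k+2}}{2k+3}-\frac{t^k}{2k-1}\Big).$$

Set $w_l=(2l-1)\sum(k+\frac12)P_k$, summed over $k=l-2,l-4,\dots\ge0$. By orthogonality and telescoping, the integral of the left side against $w_l$ is $t^l$ plus an affine function of $t$. Removing the affine Taylor parts gives the formula. Since $|P_k|\le1$, we have $|w_l|\le(2l-1)l(l-1)/4\le l^3/2$. □

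**LEMMA 1.2.** (Osculating sums). *There is $R\in(0,1]$, depending only on $n$ and $M$, with the following property. Suppose that $K\in\mathcal K^s(M)$ and $k=\lfloor s\rfloor$, or that $K\in\mathcal K^\omega(M)$ and $k\ge2$ is any integer. Let $p=(k+1)^d$ and let $v$ be a unit vector. Then there are numbers $\gamma_j\ge0$ and linear maps $G_j:\mathbb R^n\to\mathbb R^2$, $1\le j\le p$, with*

$$\sum_j\gamma_j\le\frac1{2M},\qquad G_jv=\gamma_je_1,\qquad |G_jy|\le\frac{\gamma_j|y|}R\quad(y\perp v),\tag{1.4}$$

*such that the sum of ellipses $Z_v=x_v+\sum_jG_j^T(D-e_1)$ satisfies, for $y\perp v$ and $|y|\le R/2$,*

$$|h_{Z_v}(v+y)-h(v+y)|\le\begin{cases}C|y|^s&\text{if }K\in\mathcal K^s(M),\\ C2^{-k}&\text{if }K\in\mathcal K^\omega(M).\end{cases}\tag{1.5}$$

PROOF: Let $T=T_2+\dots+T_k$, where $T_l$ is the homogeneous part of degree $l$ in the Taylor expansion of $f_v$ at $0$. Consider the polarization identity

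$$\xi_{i_1}\cdots\xi_{i_l}=\frac1{2^l\,l!}\sum_{\sigma\in\{\pm1\}^l}\sigma_1\cdots\sigma_l\,(\sigma_1\xi_{i_1}+\dots+\sigma_l\xi_{i_l})^l .$$

Since $l^l/l!\le e^l$, it expresses $T_l(\xi)$ as a finite sum of terms $b\langle a,\xi\rangle^l$ with $|a|=1$ and $\sum|b|\le(l+1)^de^lM^{l+1}$.

To each such term with $l\ge3$ attach the number $\beta=l^3|b|R^l$. If $R$ is small enough, independently of $k$, the sum of all these numbers is at most $CR^3\le R^2/(2M)$. Since $T_2(\xi)\ge|\xi|^2/(2M)$, the quadratic form

$$R^2T_2(\xi)-\sum\beta\langle a,\xi\rangle^2$$

is positive semidefinite. Its trace is at most $CR^2$. After diagonalising it, we find that $T(R\xi)$ is a sum of terms $\beta t^2+bR^lt^l$ and $\lambda t^2$. Here each $t$ has the form $\langle a,\xi\rangle$ with $|a|=1$, each $\lambda$ is nonnegative, and $\sum\lambda\le CR^2$.

By Lemma 1.1, each term is an integral of $\varphi_\theta(t)$ against a nonnegative density. Indeed, $\beta w_2+bR^lw_l$ lies between $\beta$ and $2\beta$. Hence

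$$T(R\xi)=\int\varphi_\theta(\langle a,\xi\rangle)\,d\mu(a,\theta)\qquad\text{for }|\xi|<1,$$

where $\mu$ is a positive measure of mass at most $CR^2$. Decreasing $R$, we make this mass at most $1/(2M)$.

The function $(1-2\theta t+t^2)^{1/2}$ is holomorphic and bounded by $2$ for $|t|<1$. Its Taylor remainder after degree $k$ is therefore at most $4|t|^{k+1}$ for $|t|\le1/2$. The integrand has fewer than $p$ Taylor coefficients of degrees $2,\dots,k$, and they depend continuously on $(a,\theta)$. By Carathéodory's theorem there are $p$ points $(a_j,\theta_j)$ and weights $\gamma_j\ge0$, with the same total mass as $\mu$, such that

$$g(y)=\sum_j\gamma_j\varphi_{\theta_j}(t_j),\qquad t_j=\langle a_j,y\rangle/R,$$

has $T$ as its Taylor polynomial of degree $k$. Consequently $|g(y)-T(y)|\le2(|y|/R)^{k+1}$ for $|y|\le R/2$.

Define

$$G_j(\tau v+y)=\gamma_j\Big(\tau-\theta_jt_j,\ (1-\theta_j^2)^{1/2}\,t_j\Big).$$

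Then (1.4) holds, and $h_{Z_v}(v+y)=f_v(0)+\langle\nabla f_v(0),y\rangle+g(y)$. The Taylor remainder of $f_v$ is at most $C|y|^s$ in the first case. In the second it is at most $C2^{-k}$, provided that $2^dMR\le1$. This proves (1.5). □

## 2. APPROXIMATION RULES FOR POSITIVELY CURVED BODIES

Two of the four operations, each applied at a single level, already give the rates in the first two rows of the table.

**THEOREM 2.1.** (Intersections of Minkowski sums). *Let $K$ belong to $\mathcal K^s(M)$ or to $\mathcal K^\omega(M)$. There are ellipsoids $E_{ij}$ such that*

$$K\subset\bigcap_i\sum_jE_{ij}\subset K+\varepsilon\mathbb B.$$

*Their total number is at most $C\varepsilon^{-d/s}$ in the first case and at most $C\ell^d$ in the second. If $K=-K$, they can all be centered at the origin.*

PROOF: Fix a unit vector $v$ and take $Z_v$ from Lemma 1.2. We enlarge $Z_v$ until it contains $K$, while keeping its accuracy in directions near $v$.

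The centre of $Z_v$ is $b=x_v-\sum_jG_j^Te_1$. By (1.4), $Z_v\subset C\mathbb B$, so $h_{Z_v}-h$ has a Lipschitz constant $C_1$. Let $0<r\le r_0$, where $r_0\le R/(2\sqrt d)$ is a small constant. Let $\eta$ be the bound given by (1.5) on the cube $|y|_\infty\le r$. Put

$$H(\tau v+y)=h_{Z_v}(\tau v+y)+\eta\tau+C_1\sum_{i=1}^d\big(\max\{|y_i|,r|\tau|\}-r\tau\big).$$

For $\tau=1$, the last sum vanishes on the cube and is at least the distance from $y$ to the cube elsewhere. Thus $H\ge h$ for $\tau=1$. By homogeneity and continuity,

$$H\ge h\ \text{ for }\tau\ge0,\qquad H(v+y)\le h(v+y)+2\eta\ \text{ for }|y|_\infty\le r.\tag{2.1}$$

Now $2\max\{|y_i|,r|\tau|\}=|y_i-r\tau|+|y_i+r\tau|$. So $H$ is the support function of $b'+S$, where $b'=b+(\eta-dC_1r)v$ and $S$ is a sum of $p+2d$ centered ellipsoids.

It remains to deal with $\tau<0$. In general, we replace the point $b'$ by the segment $[b',b'-\lambda v]$, where $\lambda$ is a Lipschitz constant of $H-h$. This adds $\lambda\max\{-\tau,0\}$ to $H$, and the result dominates $h$ everywhere.

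If $K=-K$, we replace $b'$ by $[-b',b']$ instead. The new support function is even and at least $H$, so it dominates $h$ everywhere. In this case $h(v)\ge1/M$, because $h-|\cdot|/M$ is convex and even. Therefore, if $r_0$ is small,

$$\langle b',v+y\rangle\ge h(v)-\sum_j\gamma_j-Cr\ge\frac1{2M}-Cr>0\qquad\text{for }|y|_\infty\le r.$$

Hence the values on the cube have not changed.

In both cases we obtain a sum $Z_v'\supset K$ of $p+2d+1$ ellipsoids which satisfies the upper estimate in (2.1). Choose at most $Cr^{-d}$ unit vectors $v_i$ so that every nonzero vector is a positive multiple of some $v_i+y$, with $y\perp v_i$ and $|y|\le r$. Since $|v_i+y|\ge1$,

$$K\subset\bigcap_iZ'_{v_i}\subset K+2\eta\mathbb B.$$

At most $Cr^{-d}(k+1)^d$ ellipsoids are used. In the first case take $r=c\varepsilon^{1/s}$. In the second take $r=r_0$ and $k=\lceil C\ell\rceil$. □

REMARK 2.1. The ellipsoids can be made nonsingular by adding a small multiple of the identity to each matrix. Polarity then turns sums of centered ellipsoids into inverse sums, and intersections into convex hulls, as in [15]. Applied to the polar of a symmetric body $K$, Theorem 2.1 thus gives inner approximations of $K$, of the same orders, by convex hulls of inverse sums.

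REMARK 2.2. Intersections alone are exponentially more expensive for every $K\in\mathcal K^\omega(M)$ other than an ellipsoid. Indeed, no nonzero polynomial $q$ of degree at most two vanishes identically on $\partial K$. Normalise the coefficients of $q$. By compactness, its order of vanishing on $\partial K$ is bounded by some $m=m(K)$. So $\{x\in\partial K:|q(x)|\le C\varepsilon\}$ has area $O(\varepsilon^{1/m})$, uniformly in $q$. If an intersection of $N$ ellipsoids is within a small $\varepsilon$ of $K$, then $N$ such sets cover $\partial K$. Hence $N$ is at least a positive multiple of $\varepsilon^{-1/m}$.

We next allow auxiliary variables, which halves the exponent. The idea that distant caps can share the same variables comes from the work on polytopes in [16] and [10], which corresponds to $s=2$. Lemma 1.2 makes it available for all $s$, because it approximates every small cap by a linear image of one fixed set.

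**THEOREM 2.2.** (Conic representations). *Let $K\in\mathcal K^s(M)$. There is a set $X$ with $K\subset X\subset K+\varepsilon\mathbb B$ which has a conic representation of size at most $C\varepsilon^{-d/(2s)}$.*

PROOF: Let $\delta>0$ be smaller than a suitable constant. We work at the two scales $\delta^2$ and $\delta$.

*The fine scale.* Let $\rho=4\delta^2/R$ and $D'=D\cap(e_1+\rho D)$. For a unit vector $v$, define

$$Y_v=x_v+\sum_{j=1}^pG_j^T(D'-e_1)\subset Z_v.$$

By (1.4), every $w\in Y_v$ satisfies

$$|w-x_v|\le C_1\delta^2,\qquad\langle v,w-x_v\rangle\le0.\tag{2.2}$$

We claim that, with $\eta=C\delta^{2s}$ and for unit vectors $u$,

$$h_{Y_v}(u)\le h(u)+\eta\ \text{ always},\qquad h_{Y_v}(u)\ge h(u)-\eta\ \text{ if }|u-v|\le\delta^2.\tag{2.3}$$

If $|u-v|\le2MC_1\delta^2$, the upper bound follows from $Y_v\subset Z_v$ and (1.5). Otherwise (2.2) and (1.2) give, for $w\in Y_v$,

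$$\langle u,w-x_v\rangle\le C_1\delta^2|u-v|\le\frac{|u-v|^2}{2M}\le h(u)-\langle u,x_v\rangle.$$

For the lower bound, $u$ is a positive multiple of $v+y$ with $y\perp v$ and $|y|\le2\delta^2$. By (1.4), $G_ju/|G_ju|$ is within $\rho$ of $e_1$ whenever $\gamma_j>0$. Hence $h_{Y_v}(u)=h_{Z_v}(u)$, and (1.5) applies again. This proves (2.3).

*The coarse scale.* Let $u_1,\dots,u_m$ be a maximal $\delta$-separated set of unit vectors, so that $m\le C\delta^{-d}$. Let $U_i$ be the cone generated by the vectors $u_i+y$ with $y\perp u_i$ and $|y|_\infty\le2\delta$. These cones cover $\mathbb R^n$, and the unit vectors of $U_i$ are within $2\sqrt d\,\delta$ of $u_i$. The polar cone $U_i^\circ$ is given by $2^d$ linear inequalities.

Among the unit vectors of $U_i$ choose a $\delta^2$-dense family $v_{i1},\dots,v_{iq}$. Allowing repetitions, we can use the same $q\le C\delta^{-d}$ for all $i$. Put

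$$K_i=2\eta u_i+\operatorname{co}\bigcup_{j=1}^qY_{v_{ij}}.$$

For every unit vector $u\in U_i$, (2.3) gives

$$h(u)\le h_{K_i}(u)\le h(u)+3\eta,\tag{2.4}$$

while (1.2) and (2.2) give

$$\langle u,w\rangle\ge h(u)-C_2\delta^2\qquad\text{for all }w\in K_i.\tag{2.5}$$

The first inequality in (2.4) says that $K\subset K_i+U_i^\circ$.

Each $K_i$ is the image, under a linear map $F_i$, of the same set

$$Q=\Big\{(\lambda_j,z_{j1},\dots,z_{jp})_{j\le q}:\ \sum_j\lambda_j=1,\quad|z_{jl}|\le\lambda_j,\quad|z_{jl}-\lambda_je_1|\le\rho\lambda_j\Big\}.$$

Here $\lambda_j$ is the weight given to $Y_{v_{ij}}$ in the convex hull, and the inequalities say that $z_{jl}\in\lambda_jD'$.

*Sharing the variables.* Let $C_3=4\sqrt d+(8MC_2)^{1/2}$. A greedy colouring splits $\{1,\dots,m\}$ into at most $C$ classes, in each of which the $u_i$ are $C_3\delta$-separated. For a class $I$, let

$$X_I=\{x:\ \text{there is }z\in Q\text{ such that }x-F_iz\in U_i^\circ\text{ for all }i\in I\},$$

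and put $X=\bigcap_IX_I$. This description uses one copy of $Q$ for each class and $2^dm$ linear inequalities. Its size is therefore at most $C\delta^{-d}$.

If $x\in X$ and $u\in U_i$ is a unit vector, then $\langle u,x\rangle\le h_{K_i}(u)$. So $X\subset K+3\eta\mathbb B$ by (2.4).

Conversely, let $x\in K$. Call $i$ *active* if $h(u)-\langle u,x\rangle<C_2\delta^2$ for some unit vector $u\in U_i$. If $i$ is not active, (2.5) shows that $x-F_iz\in U_i^\circ$ for every $z\in Q$.

Suppose that $i$ and $i'$ are active, with corresponding vectors $u$ and $u'$. Since $\langle u+u',x\rangle\le h(u+u')$, (1.3) gives $|u-u'|^2<8MC_2\delta^2$. Hence $|u_i-u_{i'}|<C_3\delta$. Each class thus contains at most one active index. For that index a suitable $z$ exists, because $K\subset K_i+U_i^\circ$. The same $z$ serves the whole class, and so $x\in X$.

Taking $\delta=c\varepsilon^{1/(2s)}$ completes the proof. □

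## 3. OPTIMALITY OF THE EXPONENTS

We compare the number of essentially different conic representations with the metric entropy of the smoothness classes, estimated as in [8]. Counting arguments for extended formulations are due to Rothvoss [12] and, in the semidefinite case, to Briët, Dadush and Pokutta [3]. We count by weight, so that one estimate covers both theorems of Section 2. The coefficients in (1.1) are arbitrary real numbers, so the first step is a normalisation.

Let $\mathbf e\in\mathbb L^N$ be the vector whose blocks all equal $(1,0,0)$.

**LEMMA 3.1.** *Let the set $X$ in (1.1) be nonempty and bounded. There are a point $x^\circ\in X$ and matrices $A',B'$, with at most three times as many nonzero entries as $A,B$, such that:*

(i) *$x^\circ+A'w\in X$ whenever $B'w=0$ and $\mathbf e+w\in\mathbb L^N$;*

(ii) *every point of $X$ is within $\varepsilon$ of such a point with $|w|_\infty\le4N$.*

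PROOF: Choose a finite $\varepsilon$-dense subset of $X$, and a feasible $z$ for each of its points. Let $S$ be the convex hull of these $z$, and let $z^\circ$ be its centroid in its affine hull. Since $\dim S\le3N$, the classical centroid inequality gives $z^\circ-(z-z^\circ)/(3N)\in S$ for all $z\in S$. Thus each block of each $z\in S$ satisfies

$$z_i\in\mathbb L,\qquad(3N+1)z_i^\circ-z_i\in\mathbb L.\tag{3.1}$$

If $z_i^\circ$ is interior to $\mathbb L$, let $J_i$ be a linear automorphism of $\mathbb L$ taking $(1,0,0)$ to $z_i^\circ$. Otherwise (3.1) forces $z_i$ to be a nonnegative multiple of $z_i^\circ$, and we put $J_i(\tau,\cdot)=\tau z_i^\circ$. In both cases $J_i\mathbb L\subset\mathbb L$. Moreover, $z_i=J_i\zeta_i$ for some $\zeta_i\in\mathbb L$ whose first coordinate is at most $3N+1$.

Let $J$ be block diagonal with blocks $J_i$. Take $A'=AJ$, $B'=BJ$ and $x^\circ=a+Az^\circ$. Then (i) follows from $J\mathbf e=z^\circ$, and (ii) follows by taking $w=\zeta-\mathbf e$. □

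**LEMMA 3.2.** *The nonempty subsets of $3\mathbb B$ with a conic representation of weight at most $W$ can be divided into at most $\exp(CW\log(W/\varepsilon))$ classes, each of Hausdorff diameter at most $2\varepsilon$.*

PROOF: Apply Lemma 3.1 to each set, and delete the dependent rows of $B'$. Let

$$\Pi=I-B'^T(B'B'^T)^{-1}B'$$

be the orthogonal projector onto $\ker B'$. Since $\mathbf e+w\in\mathbb L^N$ for $|w|\le1/2$, part (i) gives $\|A'\Pi\|\le12$. Put $\eta=c\varepsilon/W^3$. Place two sets in the same class if they have the same $N$, and if the entries of $x^\circ$, $\Pi$ and $A'\Pi$ agree after rounding down to multiples of $\eta$.

Let $X$ and $\widetilde X$ be in the same class, and let $w$ be as in (ii) for $X$. Then $|\widetilde\Pi w-w|\le\gamma:=CW^3\eta$. Hence

$$(1+2\gamma)\mathbf e+\widetilde\Pi w=(\mathbf e+w)+(2\gamma\mathbf e+\widetilde\Pi w-w)\in\mathbb L^N.$$

By (i), the point $\widetilde x^\circ+\widetilde A'\widetilde\Pi w/(1+2\gamma)$ belongs to $\widetilde X$. Its distance from $x^\circ+A'w$ is at most $CW^3\eta\le\varepsilon$. This proves the bound on the diameter.

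To count the classes, first fix $N$, the rounding of $x^\circ$, and the positions of the at most $3W$ nonzero entries of $A'$ and $B'$. There are at most $(W/\varepsilon)^{CW}$ choices. The entries of $\Pi$ and $A'\Pi$ are then rational functions of those nonzero entries. They have degree at most $CW$ and the common positive denominator $\det(B'B'^T)$. Their roundings are therefore determined by the signs of at most $CW^2/\eta$ polynomials of degree at most $CW$.

By the theorem of Warren [18], in the form of Pollack and Roy [11], $m$ polynomials of degree at most $\Delta$ in $\nu$ real variables have at most $(C\Delta m)^\nu$ sign patterns. With $\nu\le3W$, this gives the required count. □

**THEOREM 3.1.** (Lower bounds). *Given $n\ge2$ and $s\ge2$, there are $M$ and $c>0$ such that the following hold for all sufficiently small $\varepsilon$.*

(a) *For some symmetric $K\in\mathcal K^s(M)$, every conic representation of a set within $\varepsilon$ of $K$ has weight at least $c\varepsilon^{-d/s}\ell^{-1}$ and size at least $c\varepsilon^{-d/(2s)}\ell^{-1/2}$.*

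(b) *For some symmetric $K\in\mathcal K^\omega(M)$, every such representation has weight at least $c\ell^d$.*

*In particular, the exponents in Theorem 2.1 cannot be improved by using all four operations, nested to any depth.*

PROOF: We use bodies whose support function on the sphere is $1+\psi$, with $\psi$ even. If the $C^2$ norm of $\psi$ is small, such a body exists, lies in $2\mathbb B$, and has radii of curvature at least $1/2$.

For (a), take at least $c\delta^{-d}$ disjoint pairs of antipodal caps of radius $\delta$. On each pair, either place or omit an even smooth bump of height $\kappa\delta^s$, obtained by rescaling a fixed profile. The resulting $\psi$ has $C^s$ norm at most $C\kappa$. Fix $\kappa$ small and choose $\delta$ so that $\kappa\delta^s=5\varepsilon$. This gives $\exp(c\varepsilon^{-d/s})$ bodies in one class $\mathcal K^s(M)$, at mutual distances at least $5\varepsilon$.

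Suppose each is within $\varepsilon$ of a set of weight at most $W$. These sets lie in different classes of Lemma 3.2, so

$$\varepsilon^{-d/s}\le CW\log(W/\varepsilon).$$

It follows that $W\ge c\varepsilon^{-d/s}\ell^{-1}$. A representation of size $N$ has weight at most $CN^2$ once dependent equations are deleted, which gives the bound on the size.

For (b), take $\psi=\sum a_{kj}S_{kj}$, where the $S_{kj}$ form an orthonormal basis of the spherical harmonics of even degrees $k\ge2$, and $|a_{kj}|\le\kappa^k$. As homogeneous polynomials, the $S_{kj}$ are bounded by $C^k$ on the complex ball of radius $2$. For a small fixed $\kappa$, the $C^2$ norm of $\psi$ is therefore small, and the functions $f_v$ are uniformly bounded and holomorphic for complex $|y|<1/2$. By Cauchy's estimates, all these bodies lie in one class $\mathcal K^\omega(M)$.

Let the coefficients range over the multiples of $5\varepsilon$. At least $c\ell^d$ of them satisfy $\kappa^k\ge\sqrt\varepsilon$, and each of these has at least $c\varepsilon^{-1/2}$ possible values. We obtain $\exp(c\ell^{d+1})$ bodies. Their support functions are $5\varepsilon$-separated in $L^2$ of the uniform probability measure, hence also in the supremum norm. Lemma 3.2 gives $\ell^{d+1}\le CW\log(W/\varepsilon)$, and so $W\ge c\ell^d$. □

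## 4. APPLICATION: POLYHEDRAL APPROXIMATION WITH FEW INEQUALITIES

The *extension complexity* of a polytope is the least $m$ such that the polytope is an affine image of a set $\{z\in\mathbb R^m_+:Bz=b\}$. Equivalently, it is the least number of linear inequalities in a description with auxiliary variables. Such a description is also a conic representation of size $m$.

For the converse we use the theorem of Ben-Tal and Nemirovski [2]. For $0<\gamma\le1/2$ there is a polyhedral cone $\mathbb L_\gamma$, described with auxiliary variables by $O(\log(1/\gamma))$ inequalities, such that

$$\mathbb L\subset\mathbb L_\gamma\subset\{(\tau,z):|z|\le(1+\gamma)\tau\}.$$

**LEMMA 4.1.** *Let $r\ge1$. A nonempty set $X\subset r\mathbb B$ with a conic representation of size $N$ is within $\varepsilon$ of a polytope of extension complexity at most $CN\log(rN/\varepsilon)$.*

PROOF: In the notation of Lemma 3.1, let

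$$X'=\{x^\circ+A'w:\ B'w=0,\ |w|_\infty\le4N,\ \mathbf e+w\in\mathbb L_\gamma^N\}.$$

By (ii), $X\subset X'+\varepsilon\mathbb B$. Every admissible $w$ satisfies $(1+5N\gamma)\mathbf e+w\in\mathbb L^N$. By (i),

$$X'\subset x^\circ+(1+5N\gamma)(X-x^\circ)\subset X+10N\gamma r\,\mathbb B.$$

Take $\gamma=\varepsilon/(10Nr)$. □

**PROPOSITION 4.1.** (Positively curved bodies). *Every $K\in\mathcal K^s(M)$ is within $\varepsilon$ of a polytope of extension complexity at most*

$$C\varepsilon^{-(n-1)/(2s)}\log(1/\varepsilon).$$

*For $M$ large enough and $\varepsilon$ small enough, this is optimal over the class up to a factor $C\log^{3/2}(1/\varepsilon)$. For $K\in\mathcal K^\omega(M)$, extension complexity $C\log^n(1/\varepsilon)$ suffices.*

PROOF: For the upper bounds, apply Lemma 4.1 to the sets given by Theorems 2.2 and 2.1, using accuracy $\varepsilon/2$ at each step. The lower bound is Theorem 3.1(a). □

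Thus a polylogarithmic bound of the kind found in [2] holds for every positively curved analytic body. Our last result shows that it fails for some semialgebraic bodies with singular boundary. Let $\Omega$ be the five-dimensional body of symmetric positive semidefinite $3\times3$ matrices of trace one, with the Frobenius distance. Fawzi [6] proved that $\Omega$ has no exact conic representation. We obtain a quantitative statement by combining the factorisation of Yannakakis [19] with a comparison of incidences at two scales, in the spirit of [4].

**PROPOSITION 4.2.** (A singular body). *For small $\varepsilon$, every polytope within $\varepsilon$ of $\Omega$ has extension complexity at least $c\varepsilon^{-1/5}\ell^{-1}$. Every conic representation of a set within $\varepsilon$ of $\Omega$ has size at least $c\varepsilon^{-1/5}\ell^{-2}$.*

PROOF: By Lemma 4.1, the second assertion follows from the first. Let the polytope be the image of $\{z\in\mathbb R_+^m:Bz=b\}$ under an affine map $F$.

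For each unit vector $u\in\mathbb R^3$, choose a feasible $z(u)$ with $\|F(z(u))-uu^T\|\le\varepsilon$. For each unit vector $v$, the function $\langle v,F(z)v\rangle+\varepsilon$ is nonnegative on the feasible set. By Farkas' lemma it equals $\beta_0(v)+\sum_i\beta_i(v)z_i$ there, with all $\beta_i(v)\ge0$. These choices can be made semialgebraic, and hence Borel. With $\alpha_0=1$ and $\alpha_i(u)=z_i(u)$, we get

$$\langle u,v\rangle^2\le\sum_{i=0}^m\alpha_i(u)\beta_i(v)\le\langle u,v\rangle^2+2\varepsilon.\tag{4.1}$$

Discard the terms which vanish identically. Rescale the others so that $\sup\alpha_i=1$, and therefore $\beta_i\le2$.

Put $t=2\sqrt{(m+1)\varepsilon}$. We may assume $t\le1/2$, since otherwise $m+1>1/(16\varepsilon)$. If $\langle u,v\rangle=t$, then $\alpha_i(u)\beta_i(v)\ge4\varepsilon$ for some $i$. Choose $j$ with $2^{-j}<\alpha_i(u)\le2^{1-j}$. Then $1\le j\le\log_2(1/\varepsilon)$, and $(u,v)$ lies in the rectangle

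$$\{\alpha_i>2^{-j}\}\times\{\beta_i\ge2^{j+1}\varepsilon\}.$$

By (4.1), this rectangle contains no orthogonal pair. So at most $(m+1)\log_2(1/\varepsilon)$ rectangles without orthogonal pairs cover the set $\{\langle u,v\rangle=t\}$.

Let $\sigma_t$ be the rotation-invariant probability measure on that set. By the Funk–Hecke formula, averaging over the circle $\{v:\langle u,v\rangle=t\}$ multiplies spherical harmonics of degree $k$ by $P_k(t)$. Consequently, for Borel sets $U$ and $V$,

$$|\sigma_t(U\times V)-\sigma_0(U\times V)|\le\sup_{k\ge1}|P_k(t)-P_k(0)|.$$

On $[-1/2,1/2]$, Bernstein's inequality [17, Theorem 7.3.3] gives $|P_k|\le Ck^{-1/2}$. The identity $(1-\theta^2)P_k'=k(P_{k-1}-\theta P_k)$ then gives $|P_k'|\le Ck^{1/2}$. Hence

$$|P_k(t)-P_k(0)|\le C\min\{k^{-1/2},\,tk^{1/2}\}\le C\sqrt t.$$

Each of our rectangles has $\sigma_0$-measure zero, and therefore $\sigma_t$-measure at most $C\sqrt t$. It follows that

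$$1\le C(m+1)\,\ell\,\big((m+1)\varepsilon\big)^{1/4},$$

which implies the stated bound. □

REMARK 4.1. The logarithmic gaps in the table remain open. We have also not determined the least size, as opposed to weight, needed for the class $\mathcal K^\omega(M)$. Our upper bounds say nothing about smooth bodies whose curvature vanishes somewhere.
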